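# A Dichotomy for #CSP with Parameter Incidence Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the constraint languages for which the counting constraint satisfaction problem #CSP is fixed-parameter tractable with respect to incidence treewidth. The domain is any fixed finite set. The language may be infinite, with unbounded arities and non-negative integer weights, provided that its constraints are encoded in a form that supports counting, such as tables, clauses, or ordered decision diagrams. We assign to each constraint an *effective rank* and give an algorithm with running time $r^{\mathcal O(k)}n^{\mathcal O(1)}$, where $k$ is the incidence treewidth, $n$ is the input length, and $r\ge2$ bounds the effective ranks. The problem is therefore fixed-parameter tractable if the effective rank is subpolynomial in the length of a constraint. We prove the converse under a non-uniform, almost-everywhere form of the assumption FPT ≠ #W[1].

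## 1 Introduction

The problem #CSP asks for the number, or the total weight, of the assignments that satisfy a given collection of constraints. It contains #SAT and the computation of partition functions of graphical models. We fix a finite domain and a *constraint language* $\Gamma$, the set of functions that may be used as constraints, and write #CSP($\Gamma$) for the resulting problem. Many natural languages are infinite, since they contain clauses, parity constraints, or cardinality constraints of every length.

The *incidence graph* of an instance joins each constraint to its variables. Its treewidth $k$ can be small even if the constraints are long. Samer and Szeider [18] showed that the models of a CNF formula can be counted in time $4^k$ times a polynomial; see also Fischer, Makowsky, and Ravve [12]. Samer and Szeider also pointed out that this does not carry over to arbitrary Boolean constraints, for which even satisfiability is W[1]-hard [19]. This raises the question of exactly which constraints can take the place of clauses.

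A natural candidate for the answer is matrix rank. Splitting the arguments of a constraint into two groups turns it into a matrix, called a *flattening*, and all flattenings of a clause have rank at most two. However, small rank is not necessary. On the domain $\{0,1\}^2$, allow clauses on the first components and equalities between long tuples on the second components. This language has exponential rank and is #P-hard, yet it is fixed-parameter tractable. In general the two kinds of behavior are not separated by a product decomposition of the domain.

In this paper we answer the question for every finite domain. We allow non-negative integer weights and any *admissible* encoding of the constraints (Section 2.2). Our criterion is the *effective rank* of a single constraint. It measures the rank within a connected block of a flattening, and the rank visible to those Boolean features of the variables that $\Gamma$ can control freely. We solve #CSP($\Gamma$) in time $r^{\mathcal O(k)}n^{\mathcal O(1)}$ when the effective ranks are at most $r$, where $r\ge 2$ (Theorem 1). Conversely, any one constraint of effective rank $r$ suffices, non-uniformly, to count $k$-cliques in graphs with $r^{\Omega(1)}$ vertices at incidence treewidth $\mathcal O(k)$ (Theorem 2). Hence #CSP($\Gamma$) *is fixed-parameter tractable if and only if its effective rank is subpolynomial* (Theorem 3).

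The "only if" part uses a non-uniform, almost-everywhere strengthening of FPT ≠ #W[1]. We use this form because $\Gamma$ is arbitrary: it need not be decidable, and its members of large rank may occur only at very sparse lengths. For the same reason we do not require the dependence on $k$ to be computable.

Under the same assumptions, the criterion simplifies in two important cases. A language of Boolean relations is fixed-parameter tractable if and only if it is affine or its flattenings have subpolynomial rank. For a language that contains all binary relations, the rank of the flattenings alone decides.

Earlier work gave sufficient conditions. Slivovsky and Szeider [21] improved the bound for clauses to $2^k$. Yin and Zhang [22] treated regular symmetric functions, and Ganian et al. [13] treated tables of bounded size with default values. Closest to our work, de Colnet, Szeider, and Zhang [10] treated Boolean constraints that have boundedly many subfunctions under every split of their arguments. In all these cases the rank is bounded. Lower bounds are known for particular families, such as degree constraints [16], and for the size of structured circuits [10].

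Without a parameter, dichotomies for finite languages are due to Creignou and Hermann [8], Bulatov [2], Dyer and Richerby [11], Cai, Chen, and Lu [7], and Cai and Chen [6]. Our algorithm includes a polynomial-time algorithm for the tractable non-negative cases of these theorems and interleaves it with dynamic programming.

Several of our tools have precedents. Interpolation and pinning follow Bulatov and Dalmau [3]. The rank of blocks appears in Bulatov and Grohe [4], and closure under maximization in Bulatov and Hedayaty [5]. Adding constraints one at a time to a compact description is used in [11], and learning an affine solution set through recursive calls on smaller domains is an idea of Zhuk [23]. Pruning tables by linear algebra goes back to Bodlaender et al. [1], and Curticapean, Lindzey, and Nederlof [9] derived a counting lower bound from matrix rank.

## 2 Preliminaries

### 2.1 Tree-Decompositions

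A *tree-decomposition* of a graph assigns a *bag* $\chi(t)$ of vertices to each node $t$ of a tree. Every edge must lie within a bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. The *width* is the largest bag size minus one, and the *treewidth* is the least possible width. Throughout, $k\ge1$.

A *nice* tree-decomposition is rooted and has empty bags at the root and the leaves. Each inner node either *joins* two children with the same bag as itself, or *introduces* or *forgets* one vertex relative to its only child. We write $V_t$ for the union of the bags in the subtree rooted at $t$. For an $n$-vertex graph of treewidth at most $k$, a nice tree-decomposition of width at most $2k+1$ can be found in time $2^{\mathcal O(k)}n^{\mathcal O(1)}$ [15].

**Fact 1** *Consider disjoint, pairwise non-adjacent vertex sets of a graph, each having at most $c\ge1$ neighbors and inducing treewidth at most $c$. If shrinking each set to one vertex gives treewidth at most $k$, then the graph has treewidth at most $c(k+2)$.*

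To see this, replace each new vertex by its neighbors in all bags. Then attach a decomposition of the corresponding set, with these neighbors added to every bag.

### 2.2 Constraint Satisfaction and #CSP

Fix a domain $D$ of size $d\ge2$. A *language* $\Gamma$ is a set of functions $f:D^m\to\mathbb N$ of arbitrary arities, each identified by a binary code of length $\|f\|\ge m$. Relations are regarded as functions with values 0 and 1. All hidden constants may depend on $\Gamma$ and its encoding.

An *instance* $I$ consists of variables and *constraints*, each of which applies a function of $\Gamma$ to a tuple of variables. Repetitions are allowed. The weight of an assignment is the product of the values of the constraints, and #CSP($\Gamma$) asks for the sum $Z(I)$ of all weights. In auxiliary instances each variable ranges over its own *list*, a subset of $D$.

We call $\Gamma$ *admissible* if $Z(I)$ can be computed in polynomial time, with arbitrary lists, whenever the following two conditions hold:

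1. $I$ has at most four constraints, all with the same function.
2. All occurrences of any one variable are at the same argument position.

This is the case if an ordered decision diagram for $f$ can be computed from its code in polynomial time, since we can run four copies of the diagram in parallel. It covers tables, tables with default values, clauses, parity and cardinality constraints, and deterministic automata. From now on $\Gamma$ is admissible. In particular, the values of its functions are computable in polynomial time.

### 2.3 Parameterization

The *incidence treewidth* $tw^*(I)$ is the treewidth of the incidence graph of $I$. We call #CSP($\Gamma$) *fixed-parameter tractable* if one algorithm solves all instances of length $n$ with $tw^*(I)\le k$ in time $\eta(k)n^c$, for some function $\eta$ and some constant $c$.

**Clique Hypothesis.** For every $c$ there is a $k$ such that, for all sufficiently large $N$, no Boolean circuit of size $N^c$ counts the $k$-cliques of $N$-vertex graphs.

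### 2.4 Definability and Effective Rank

The *definable* functions form the smallest set of functions $D^m\to\mathbb Q_{\ge0}$ that contains $\Gamma$, equality, the one-element unary relations, and the non-negative rational constants, and that is closed under the following operations:

- (D1) Apply definable functions to variables, multiply them, and sum over some of the variables.
- (D2) Replace every non-zero value of a function by its reciprocal.
- (D3) Replace a non-zero function by the set of points where it is maximal.

Supports of definable functions are definable, as are their matrix products and the results of fixing arguments. So are conjunctions and projections of definable relations.

Let $U_1,\dots,U_q$ be the non-empty definable subsets of $D$ in order of non-decreasing size; thus $q<2^d$. A *box* is a Cartesian product of such sets, and its *level* is the largest $j$ for which $U_j$ is a factor. Unless stated otherwise, the lists of an instance form a box, whose level is the level of the instance.

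A *quotient map* is a surjection $g:U\to S$, with $U\subseteq D$, for which the relation $g(x)=g(y)$ on $U$ is definable. Then $U$ and the fibers of $g$ are definable. A function with some arguments in $S$ is called definable if its composition with $g$, extended by zero outside $U$, is definable. The operations (D1)–(D3) remain available for such functions, because we can divide by the sizes of the fibers.

Let $L$ be a box, and let $a$ assign an element $a_i\in S$ to each coordinate $i$ whose factor is $U$. We write $L|a$ for the box in which these factors are replaced by $g^{-1}(a_i)$, and we define $I|a$ likewise. For a matrix $F$ with rows indexed by tuples over $D$, put
$$F_{L,g}(a,y)=\sum_{x\in L|a}F(x,y).$$

A *switch on $U$* is a surjection $h:U\to\{0,1\}$ for which
$$\{(x,y,z)\in U^3 \mid h(x),h(y),h(z)\text{ are not all equal}\}$$
is definable. A switch is a quotient map: the displayed relation defines $h(x)\ne h(z)$, and hence also $h(x)=h(y)$.

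A *flattening* of $f$ is a matrix $F(x,y)=f(x,y)$ obtained by splitting the argument positions into any two groups. The *blocks* of a matrix are the submatrices given by the connected components of the bipartite graph of its non-zero entries. The *effective rank* $\mathrm{rk}_\Gamma(f)$ is the largest rank of a matrix of one of the following two kinds:

1. a block of a flattening of $f$;
2. a matrix $F_{L,h}$, where $F$ is a flattening of $f$, $L$ is a box, and $h$ is a switch.

It is at most the largest rank $\mathrm{rk}(f)$ of a flattening. Either quantity is *subpolynomial* if, for every $\varepsilon>0$, it is at most $\|f\|^\varepsilon$ for all but finitely many $f\in\Gamma$.

## 3 Switches and Channels

We first describe what can be defined with and without a switch.

**Lemma 1** *With respect to any switch, every function $\{0,1\}^m\to\mathbb Q_{\ge0}$ is definable.*

*Proof.* The not-all-equal relation and the two constants yield every Boolean relation by conjunction and projection [20]. An integer-valued function counts the extensions of its argument in a suitable relation. Rational values are obtained by scaling. □

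**Lemma 2** *If a definable symmetric positive semidefinite matrix $G$ has support $U\times U$, where $U\subseteq D$, and rank at least two, then there is a switch on $U$.*

*Proof.* Regard $G$ as a Gram matrix. The definable function
$$K(x,y)=\frac{G(x,y)^2}{G(x,x)\,G(y,y)}$$
is the squared cosine of the angle between the vectors of $x,y\in U$. It is positive, depends only on the classes of parallel vectors, and equals 1 exactly within a class. There are at least two classes. Let $\kappa=K(p_0,p_1)$ be the largest value below 1, and let $P_0,P_1$ be the classes of $p_0,p_1$.

The product $K(x,p_0)K(x,p_1)$ equals $\kappa$ on $P_0\cup P_1$ and is at most $\kappa^2$ elsewhere. Hence $P_0\cup P_1$ is definable. On this set, $1/(K(x,y)K(y,z)K(x,z))$ is maximal exactly when $x,y,z$ are not all in one class. So the map that sends $P_b$ to $b$ is a switch, and we use it for Boolean arguments.

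The function $(x,b)\mapsto K(x,p_b)/(K(x,p_0)+K(x,p_1))$ on $U\times\{0,1\}$ is definable. It is the distribution of a random bit; let $\pi(x)$ be the probability of 1. Put $h(x)=1$ if $\pi(x)>1/2$ and $h(x)=0$ otherwise. Then $h(p_b)=b$.

By interpolation, the indicator $\nu(x,y,z)$ of "$h(x),h(y),h(z)$ are not all equal" agrees on $U^3$ with a rational polynomial in $\pi(x),\pi(y),\pi(z)$. It is therefore the expectation of a rational-valued function $E$ of finitely many independent bits with these three biases. For a large integer $C$, the function $C+E$ is positive, and so it is definable by Lemma 1. Its expectation $C+\nu$ is definable on $U^3$, and (D3) yields $\nu$. □

For each definable set $U$ with $|U|\ge2$ and no switch, fix a maximal definable equivalence relation on $U$ other than $U\times U$, and let $g:U\to S$ be its quotient map. Then $|S|\ge2$, and the only definable equivalence relations on $S$ are the two trivial ones. The next two lemmas refer to this situation.

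**Lemma 3** *Let $F$ be a definable matrix with rows indexed by $S$ and with no zero row. Then $F$ has rank one, or each column has at most one non-zero entry.*

*Proof.* The matrix $G=(FF^{\mathsf T})^{|S|}$ has the same rank as $F$, and its support is a definable equivalence relation on $S$. If this relation is equality, the rows of $F$ have disjoint supports. Otherwise $G$ is positive everywhere, and Lemma 2 shows that its rank is one. □

A relation $Q\subseteq S^m$ is *subdirect* if each coordinate takes all values in $S$. A coordinate is *free* if it is not determined on $Q$ by the preceding coordinates. An operation on $S$ is definable if its graph is.

**Lemma 4**
(a) *A definable function on $S^m$ that is positive everywhere is a product of unary functions.*
(b) *If $Q\subseteq S^m$ is definable and subdirect, and $B$ is its set of free coordinates, then the projection $Q\to S^B$ is a bijection.*
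(c) *Either each definable operation on $S$ depends on at most one argument, or $S$ carries a vector space structure over a finite field for which all definable operations are affine. The latter holds if $|S|=2$.*

*Proof.* (a) By Lemma 3, each flattening that separates one argument from the others has rank one.

(b) Let $Q^i$ be the projection to the first $i$ coordinates, viewed as a matrix with rows indexed by coordinate $i$. By Lemma 3, either $Q^i=Q^{i-1}\times S$, or coordinate $i$ is determined by the preceding ones.

(c) The definable operations contain the projections and constants and are closed under composition. A unary one has a definable kernel, so it is constant or a permutation. Pálfy's theorem [17] (see [14, Theorem 4.7]) states that a set of operations with these properties on a finite set with at least three elements either is essentially unary or consists of the maps $c+\sum_i\lambda_ix_i$ of a vector space.

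Now let $|S|=2$, and suppose that some definable operation is not affine. In its polynomial over $\mathbb F_2$, take an inclusion-minimal monomial among those of degree at least two. Set the variables outside it to 0, and all but two variables inside it to 1. The result is $xy$ plus an affine function, which takes one value exactly three times. This level set contradicts Lemma 3. □

A *description* of $Q$ consists of $B$, a base point $a^*\in Q$, and all points of $Q$ that differ from $a^*$ in exactly one coordinate of $B$. Each coordinate of the inverse bijection $S^B\to Q$ is a definable operation. By (c), a description allows us to evaluate this inverse in polynomial time. By (b), a coordinate is free if and only if some point of $Q$ first differs from $a^*$ there, and the description contains such a point.

The next lemma shows that only switches contribute to the rank of a sufficiently connected matrix.

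**Lemma 5** *Let $\Phi$ be a definable matrix, with rows indexed by tuples over $D$, in which any two non-zero rows have a positive inner product. Suppose that $\Phi_{L,h}$ has rank at most $\rho\ge1$ for all boxes $L$ and switches $h$. Then the sum of all rows of $\Phi$ is a linear combination of at most $\rho^q$ rows.*

*Proof.* We show by induction on $j$ that the sum over a box $L$ of level $j$ is a combination of at most $\rho^j$ rows. We may assume that $L$ contains a non-zero row. Shrink each factor of $L$ to the corresponding projection of the set of non-zero rows in $L$. This preserves the sum and does not raise the level, so we may assume that it changes nothing. The claim is clear if $L$ is a single point. Otherwise $U=U_j$ has at least two elements.

If $h$ is a switch on $U$, the sum over $L$ is the sum of the rows of $\Phi_{L,h}$. It is a combination of at most $\rho$ of them, and each is a sum over a box of smaller level.

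If there is no switch on $U$, consider $g:U\to S$. The non-zero rows of $\Phi_{L,g}$ are indexed by a definable subdirect relation. By Lemma 4(b), their inner products form a positive definable function on $S^B\times S^B$. By Lemma 4(a), this Gram matrix has rank one. Hence the sum over $L$ is a multiple of the sum over a single box $L|a$ of smaller level. □

A *$k$-channel* consists of an instance $J$ with $tw^*(J)\le k$, a switch $h$ on a set $U$, and two disjoint sets $A,A'$ of variables with list $U$, the *terminals*. We require a *separator*: a set of at most $k$ non-terminal vertices that meets every path from $A$ to $A'$ in the incidence graph. The *matrix* of the channel has entries $M(b,b')$ for $b\in\{0,1\}^A$ and $b'\in\{0,1\}^{A'}$. Such an entry is the total weight of the assignments whose $h$-values on the terminals are $b$ and $b'$. The *rank* of the channel is the rank of $M$.

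**Lemma 6** *If all functions in a $k$-channel have effective rank at most $r$, where $r\ge2$, then the channel has rank at most $r^{(q+1)k}$.*

*Proof.* Call a vertex outside the separator *left* if it can be reached from $A$ without meeting the separator, and *right* otherwise. Split each variable of the separator into a right copy, used by the right constraints, and a left copy, used by all other constraints. Join the copies by an equality constraint, which takes the place of the variable in the separator.

Each constraint of the separator now has a flattening whose rows correspond to its left positions. Let $F$ be the Kronecker product of these at most $k$ matrices. Then $M=EFE'$, where the definable matrices $E,E'$ collect the weights on the two sides.

Each block of $F$ is a submatrix of a Kronecker product of blocks. For any switch $h'$, the matrix $F_{L,h'}$ is the Kronecker product of the corresponding matrices of the factors. Since each added equality contributes rank at most two, all these matrices have rank at most $r^k$.

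For a block $\beta$, obtain $F_\beta$ from $F$ by setting the entries outside $\beta$ to zero, and put $M_\beta=EF_\beta E'$. Then $M=\sum_\beta M_\beta$. Let $t$ be the number of non-zero matrices $M_\beta$ up to scalar multiples; we may assume $t\ge1$. The rank of $M$ is at most $tr^k$, so it suffices to show that $t\le r^{kq}$.

Obtain $\widetilde M_\beta$ by adding the sum of all entries of $M_\beta$ to each entry. This map is linear and injective, and it makes every non-zero $M_\beta$ positive. Let $\Psi$ be the matrix whose row $y$ is $\widetilde M_\beta^{\otimes t}$, written as a vector, where $\beta$ is the block of column $y$ of $F$. For a zero column $y$ the row is zero. The relation "row $x$ and column $y$ lie in the same block" is the support of $(FF^{\mathsf T})^eF$ for large $e$. Together with Lemma 1, this shows that $\Psi$ is definable.

Put $\Phi=F\Psi$. Its non-zero rows are positive multiples of the positive vectors $\widetilde M_\beta^{\otimes t}$, and all $t$ classes occur. Moreover, $\Phi_{L,h'}=F_{L,h'}\Psi$ has rank at most $r^k$. By Lemma 5, the sum of all rows of $\Phi$ is a combination of at most $r^{kq}$ rows.

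The $t$-th tensor powers of $t$ pairwise non-proportional non-zero vectors are linearly independent, since a product of $t$ linear forms can be chosen to vanish on all but any given one of them. The sum of the rows has a positive coefficient on each of these powers. Hence $t\le r^{kq}$. □

**Lemma 7** *If $\mathrm{rk}_\Gamma(f)\ge s$ for an integer $s\ge2$, then some 3-channel with $\mathcal O(s)$ constraints, all with function $f$, has rank at least $s^{1/q}$.*

*Proof.* Let $F$ be a flattening that witnesses the effective rank. If some $F_{L,h}$ has rank at least $s$, take the constraints $f(x,y)$ and $f(x',y)$ with $x,x'\in L$. They form a channel with matrix $F_{L,h}F_{L,h}^{\mathsf T}$, which has the same rank.

Otherwise a block of $F$ has rank at least $s$. Choose a row $x_0$ in it and put $H=(FF^{\mathsf T})^{2s}$. Call two rows of $F$ adjacent if their supports meet. Then $H(x_0,x)>0$ exactly for the rows $x$ within distance $2s$ of $x_0$. These rows span a space of dimension at least $s$. Indeed, either they exhaust the block, or they contain a shortest path of length $2s$, whose rows at even positions have disjoint supports. The corresponding rows of $H$ satisfy the same linear dependencies, because $H$ and $F^{\mathsf T}$ have the same kernel.

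Define
$$\Phi\bigl(x,(z,z')\bigr)=H(x_0,x)\,H(x,z)\,H(x,z').$$
Every non-zero row is positive at $(x_0,x_0)$. As a matrix in $z$ and $z'$, each row has rank at most one, while the sum of all rows has rank at least $s$. By Lemma 5, some $\Phi_{L,h}$ has rank at least $s^{1/q}$. Its Gram matrix has the entries
$$\sum_{x\in L|b,\ x'\in L|b'}H(x_0,x)\,\bigl((H^2)(x,x')\bigr)^2\,H(x_0,x').$$

Realize each matrix power by a chain of copies of $f$. There are two chains between $x$ and $x'$, and one chain from each of $x,x'$ to its own tuple of variables fixed to $x_0$ by lists. Join two constraints if they share a variable. The resulting graph is a cycle with two pendant paths, each attached by a triangle, so it has treewidth two. Each variable occurs in a clique of this graph, which gives incidence treewidth at most three. The two constraints of the cycle that contain $x$ separate $x$ from $x'$. □

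## 4 The Fixed-Parameter Algorithm

The algorithm lowers the level one step at a time. In the next two lemmas, $I$ is an instance of length $n$ and level $j$ with $tw^*(I)\le k$, and $U=U_j$ has at least two elements. The effective ranks in $I$ are at most $r$, where $r\ge2$. A *subproblem* is an instance of level below $j$, length $n^{\mathcal O(1)}$, and incidence treewidth $\mathcal O(k)$ that uses only functions occurring in $I$.

**Lemma 8** *If there is a switch $h$ on $U$, then $Z(I)$ can be computed in time $r^{\mathcal O(k)}n^{\mathcal O(1)}$ with an oracle for subproblems.*

*Proof.* A *table* for a family of vectors $\phi(b)$ is a list of indices $b$ with rational coefficients $\lambda_b$ such that $\sum\lambda_b\phi(b)$ is the sum of the whole family. Given the inner products of the listed vectors, Gaussian elimination *reduces* a table to one whose vectors are linearly independent. In our families, the vectors and their sum have integer entries of polynomial length. By Cramer's rule, the coefficients of a reduced table have length polynomial in $n$ and the size of the table.

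(i) *The tables.* Compute a nice tree-decomposition of width $\mathcal O(k)$. For a node $t$, let $I_t$ consist of the variables and constraints in $V_t$. Each argument position that holds a variable outside $V_t$ receives its own *fresh* variable with the same list. Only constraints in $\chi(t)$ have such positions. The fresh variables and the variables in $\chi(t)$ are *outer*; the others are *inner*.

Let $A_t$ be the set of inner variables with list $U$. For $b\in\{0,1\}^{A_t}$, the vector $\phi_t(b)$ is indexed by the assignments of the outer variables. Its entries are the total weights of the extensions with $h$-values $b$ on $A_t$.

Let $t'$ be a child of $t$. No constraint outside $V_{t'}$ contains an inner variable of $I_{t'}$. Hence, for fixed values $b''$ on $A_t\setminus A_{t'}$, the vector $\phi_t(b',b'')$ is the image of $\phi_{t'}(b')$ under a linear map that does not depend on $b'$. We therefore obtain a table at a join node by taking all pairs of entries of the children and multiplying their coefficients. When a variable with list $U$ is forgotten, we extend every entry by both bits. At other inner nodes we keep the table, and a leaf has one trivial entry. We reduce the table after each step.

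The inner products of the vectors $\phi_t(b)$ are given by two copies of $I_t$ that share their outer variables. This instance has incidence treewidth $\mathcal O(k)$: join two copies of the decomposition below $t$ by the union of their root bags, and add a bag for each fresh variable and its two constraints. It is an $\mathcal O(k)$-channel with separator $\chi(t)$. By Lemma 6, every reduced table has $r^{\mathcal O(k)}$ entries. At the root, $\phi_t(b)=Z(I|b)$, so the last table expresses $Z(I)$ by subproblems.

(ii) *The inner products.* In the instance for $\langle\phi_t(b),\phi_t(b')\rangle$, only outer variables still have list $U$. For those in $\chi(t)$ we try all $2^{\mathcal O(k)}$ combinations of $h$-values.

Consider a constraint in $\chi(t)$ with function $f$, and let $y_1,\dots,y_m$ be its fresh variables with list $U$. They occur only in the two copies of this constraint. For $\beta\in\{0,1\}^i$ define
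$$\psi_i(\beta)(w,w')=\sum_{y_1\in h^{-1}(\beta_1),\,\dots,\,y_i\in h^{-1}(\beta_i)}f(y_1,\dots,y_i,w)\,f(y_1,\dots,y_i,w'),$$
where $w,w'$ range over all assignments of the remaining positions. For each bit $c$, the vector $\psi_{i+1}(\beta,c)$ is a linear image of $\psi_i(\beta)$. So we can build reduced tables for $\psi_0,\dots,\psi_m$ in turn.

Here the inner products are given by the four constraints $f(y,w)$, $f(y,w')$, $f(y',w)$, $f(y',w')$. They are computable in polynomial time by admissibility. These constraints form a 2-channel, so the reduced tables have $r^{\mathcal O(1)}$ entries by Lemma 6.

The table for $\psi_m$ replaces the sum over $y_1,\dots,y_m$ by a combination of $r^{\mathcal O(1)}$ sums with smaller lists. Multiplying out over the constraints in $\chi(t)$ expresses the required inner product by $r^{\mathcal O(k)}$ subproblems. □

**Lemma 9** *If there is no switch on $U$, then $Z(I)$ can be computed in polynomial time with an oracle for subproblems.*

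*Proof.* We use the quotient map $g:U\to S$. Obtain $I_0$ by giving every argument position a private copy of its variable, while keeping the original variables. Enumerate the pairs of a copy and its original as $(z_i,z_i')$, $1\le i\le m$. Let $I_i$ be $I_0$ together with the first $i$ equalities $z_1=z_1',\dots,z_i=z_i'$. Then $Z(I_m)=Z(I)$.

The function $w_i(a)=Z(I_i|a)$ is definable; let $Q_i$ be its support. Thus $Q_0\supseteq Q_1\supseteq\cdots$. To evaluate $w_i(a)$, merge the equated variables of $I_i|a$ and intersect their lists. An empty list gives zero. Otherwise we obtain a subproblem, since its incidence graph arises from that of $I$ by deleting edges and adding pendant vertices.

We compute descriptions of $Q_0,Q_1,\dots$ in turn. If some $Q_i$ is empty, the answer is zero. If some projection of $Q_i$ to a coordinate is a non-empty proper subset $S'$ of $S$, we replace the list of that variable by $g^{-1}(S')$ and start again from $I_0$. This preserves $Z(I_m)$ and happens at most once per variable. If no list $U$ remains, one oracle call finishes the computation.

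(i) *The start.* The instance $I_0$ is a disjoint union of single constraints and isolated variables. By admissibility we can test whether a partial assignment of coordinates extends to a point of $Q_0$. This gives its projections and, if it is subdirect, a description.

(ii) *The step.* Suppose that $Q_{i-1}$ is subdirect and has a description with free coordinates $B$ and base point $a^*$. Distances are Hamming distances on $B$. Take an assignment of positive weight in $I_i$ and any variable $v$, and let $c$ be the value of the triple $z=(z_i,z_i',v)$ under this assignment.

We fix the coordinates in $B$ in increasing order, keeping $z=c$ feasible in $I_{i-1}$. With the earlier coordinates fixed, let $F(s,c')$ be the total weight in $I_{i-1}$ of the assignments whose next coordinate is $s$ and for which $z=c'$. By Lemma 4(b), $F$ has no zero row, so Lemma 3 leaves two cases.

- If $F$ has rank one, every $s$ keeps $c$ feasible. We choose the value of $a^*$.
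- Otherwise exactly one $s$ keeps $c$ feasible. We choose it, and the number of feasible values of $z$ strictly decreases.

The second case occurs fewer than $d^3$ times. We thus reach a point of $Q_i$ within distance $d^3$ of $a^*$ that is compatible with the given value of $v$. Hence the points within this distance reveal whether $Q_i$ is empty, and they reveal all its projections to single coordinates.

Suppose that $Q_i$ is subdirect. Its free coordinates form a subset $B'$ of $B$. Every coordinate fixed in the first case above is free in $Q_i$, so $|B\setminus B'|<d^3$. Choose a base point of $Q_i$ within distance $d^3$ of $a^*$. All points of the corresponding description then lie within distance $2d^3$ of $a^*$. We generate the polynomially many points of $Q_{i-1}$ within this distance and evaluate $w_i$ on them. By the remark after Lemma 4, this gives $B'$ and a description of $Q_i$.

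(iii) *The end.* Identify $Q_m$ with $S^B$, where $B$ and $a^*$ now belong to its description. By Lemma 4(a), $w_m$ is a product of unary functions on $S^B$. Writing $a^*[l\mapsto s]$ for the point with coordinate $l$ changed to $s$, we obtain
$$Z(I)=w_m(a^*)\prod_{l\in B}\ \sum_{s\in S}\frac{w_m(a^*[l\mapsto s])}{w_m(a^*)}.\qquad\square$$

**Theorem 1** *For every admissible language $\Gamma$, the problem #CSP($\Gamma$) can be solved in time $r^{\mathcal O(k)}n^{\mathcal O(1)}$, where $n$ is the length of the instance, $k$ bounds its incidence treewidth, and $r\ge2$ bounds the effective ranks of its functions. If $\Gamma$ has no switch, the problem can be solved in polynomial time.*

*Proof.* The definable subsets of $D$, their switches or quotient maps, and the vector space structures of Lemma 4(c) are finite data, which we build into the algorithm. We start with all lists equal to $D$ and apply Lemmas 8 and 9 recursively. When all lists are singletons, we evaluate the only assignment. The recursion has constant depth at most $q$, so all instances have polynomial length and incidence treewidth $\mathcal O(k)$. The algorithm does not need to know $r$. Without a switch, it uses only Lemma 9. □

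## 5 The Lower Bound

**Lemma 10** *For every finite set $\Delta$ of definable functions, there is a polynomial-time Turing reduction from #CSP($\Gamma\cup\Delta$) to #CSP($\Gamma$) that turns incidence treewidth at most $k$ into $\mathcal O(k)$.*

*Proof.* Add to $\Delta$ all functions used in the definitions of its members, and remove the functions in the reverse order of their definitions. A function obtained by (D1) is replaced by its defining product, with new variables for the summation.

Suppose that a function obtained from $f$ by (D2) or (D3) occurs $m$ times. Replace each occurrence by $e\ge1$ parallel copies of $f$. The value becomes $\sum_\mu c_\mu\mu^e$, where $\mu$ ranges over the polynomially many products of $m$ non-zero values of $f$, and $c_\mu$ does not depend on $e$. A Vandermonde system yields all $c_\mu$. The required value is $\sum_\mu c_\mu/\mu$ for (D2), and the coefficient of the largest $\mu$ for (D3). By Fact 1, each removal increases the treewidth by at most a constant factor.

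Rational constants are factored out, and equalities are removed by merging variables. It remains to remove the one-element relations. If a variable is fixed to two different values, the answer is zero. Otherwise introduce a variable $z_c$ for each $c\in D$ and merge with it all variables fixed to $c$. For a permutation $\sigma$ of $D$, let $Z_\sigma$ be the value under $z_c=\sigma(c)$. We want $Z_{\mathrm{id}}$.

Choose a finite set $\Gamma_0\subseteq\Gamma$ with the same automorphisms as $\Gamma$, and put
$$w(\sigma)=\prod_{f\in\Gamma_0}\ \prod_{x:\,f(x)>0}f(\sigma(x))^{f(x)}.$$
This is a product of constraints on the variables $z_c$. By Gibbs' inequality, it is maximal among permutations exactly at the automorphisms. Möbius inversion over the ways of merging the $z_c$ gives $\sum_\sigma w(\sigma)^eZ_\sigma$. Interpolation then gives the sum of $Z_\sigma$ over the automorphisms, and each of its terms equals $Z_{\mathrm{id}}$. These last queries increase the treewidth by at most $d$. □

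A channel of large rank can carry many values, but at bounded treewidth we cannot copy its many terminals freely. The following network avoids copying. It passes the signal along a chain and reads it at one selected position.

Let $P$ be a matrix with rows and columns indexed by $\{0,1\}^A$. A *delay line* with $m$ ports and length $\ell$ has Boolean vectors $u_{i,j}\in\{0,1\}^A$, for $1\le i\le m$ and $0\le j\le\ell$, and the factors $P(u_{i,j-1},u_{i,j})$. It also has *selector* bits $s_1,\dots,s_\ell$, exactly one of which must be 1. Setting $s_j=1$ contributes a weight $\gamma_j\in\mathbb Q$ and forces $u_{i,j}$ to equal a prescribed vector $a_{i,j}$, for all $i$. The delay line *computes* the function of its ports $u_{1,0},\dots,u_{m,0}$ obtained by summing over all other variables.

**Lemma 11** *Let $P$ be symmetric and positive semidefinite with non-negative integer entries, and let its rational column space $V$ have dimension $\rho\ge1$. Every tensor in $V^{\otimes m}$ is computed by a delay line of length $\ell=\rho^m$.*

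*Proof.* Let $C$ index a column basis of $P$. Since $P$ acts invertibly on $V$, the columns $P^j(\cdot,a)$ with $a\in C$ form a basis of $V$ for every $j\ge1$. Let $c_j(a)$ be the sum of row $a$ of $P^j$. It is positive for $a\in C$ and $j\ge0$, because $P(a,a)>0$.

A delay line computes $\sum_j\gamma_j\tau_j$, where
$$\tau_j=\bigotimes_{i=1}^m c_{\ell-j}(a_{i,j})\,P^j(\cdot,a_{i,j}).$$
For each $j$, the possible tensors $\tau_j$ with all $a_{i,j}\in C$ span $V^{\otimes m}$. We can therefore choose $\tau_j$ outside the span of $\tau_1,\dots,\tau_{j-1}$, for $j=1,\dots,\ell$. These tensors form a basis. □

A vector in $V$ is determined by its entries on $C$. Hence, for fixed $m$, Gaussian elimination finds the delay line in polynomial time from the entries of the tensor on $C^m$, the $C\times C$ submatrices of the powers $P^j$, and the numbers $c_j(a)$, for $j\le\ell$.

**Theorem 2** *Let $\Gamma$ be admissible, $f\in\Gamma$, and $2\le k\le N$ with $N^q\le\mathrm{rk}_\Gamma(f)$. Given advice of length $(\|f\|+N)^{\mathcal O(1)}$ that depends only on $f$ and $N$, the $k$-cliques of an $N$-vertex graph can be counted in time $(\|f\|+N)^{\mathcal O(1)}$ with queries to #CSP($\Gamma$) of incidence treewidth $\mathcal O(k)$.*

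*Proof.* Lemma 7 gives a 3-channel $J$ of polynomial length and rank at least $N$. Fixing the $h$-value of a terminal in $A$, and removing it from $A$, retains at least half of the rank for one of the two values. By repeating this we may assume that the rank $\rho$ satisfies $N\le\rho<2N$.

Let $M$ be the matrix of $J$, and put $P=MM^{\mathsf T}$. The advice consists of $J$, the set $C$, and the above data on $P^j$ for $j\le\rho^4$. It has polynomial length. Let $e_1,\dots,e_\rho$ be the columns of $P$ indexed by $C$, and let $e_1^*,\dots,e_\rho^*\in V$ be the dual basis for the standard inner product. The Gram matrix needed to find the dual basis is a submatrix of $P^2$.

(i) *The network.* Let the given graph have vertex set $\{1,\dots,N\}$. Consider labelings of the edges of the $k\times k$ grid by these vertices. At node $(i,j)$ we require that the horizontal edges have a common label and that the vertical edges have a common label. The two labels must be equal if $i=j$ and adjacent otherwise. The valid labelings correspond to the ordered $k$-cliques.

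Orient the grid arbitrarily. For each valid labeling of the edges at a node, form the tensor product with a factor $e_\alpha$ for each outgoing edge with label $\alpha$ and a factor $e^*_\alpha$ for each incoming one. Realize the sum of these products by a delay line with at most four ports. Identify the two ports that belong to each grid edge. Summing over a shared port takes an inner product, so the value of the network is $k!$ times the number of $k$-cliques.

(ii) *The weights.* Multiply all weights $\gamma_j$ by a common denominator $\Lambda$. This multiplies the value by $\Lambda^{k^2}$. Put $\mu=\Lambda^{k^2}N^k+1$ and replace every weight by its residue in $\{1,\dots,\mu\}$. As $P$ is integral, the value is preserved modulo $\mu$, which suffices to recover it.

A positive integer weight $\gamma$ on a selector $s$ is simulated by counting the binary numbers $z$ with $0\le z\le s(\gamma-1)$. The comparison is made digit by digit, with one uniquely determined flag per digit. This uses Boolean relations of arity at most four and has constant treewidth. We enforce that exactly one selector is 1 by a chain of prefix sums, and we force the entries of $u_{i,j}$ by binary implications.

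(iii) *The instance.* Represent every Boolean variable by a variable $x$ with list $U$ and weight $1/|h^{-1}(h(x))|$, and translate the Boolean relations by Lemma 1. Realize each factor $P(u,u')=\sum_vM(u,v)M(u',v)$ by a new Boolean vector $v$ and two copies of $J$. Their terminals are tied to the entries of $u,u',v$ by the relation $h(x)=h(y)$. Regard all lists as unary constraints. All functions other than $f$ then belong to a fixed finite set $\Delta$ of definable functions.

(iv) *The treewidth.* Deleting the separator splits each copy of $J$ into a half containing $A$ and a half containing $A'$. For each Boolean vector $u_{i,j}$ or $v$, let its *piece* consist of its variables, their constraints, and the at most two halves tied to it. These halves are copies of the same half of $J$. A piece thus arises from that half by replacing each vertex by boundedly many vertices, and it has constant treewidth. Its neighbors are at most six separator vertices and one selector. Different pieces are not adjacent.

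Shrink every piece and every weight gadget to one vertex. Apart from its ports, each delay line is now a sequence of stages of constant size, with edges only within a stage or between consecutive stages. It has constant treewidth and at most four neighbors. Shrinking these sets as well leaves a subdivided $k\times k$ grid, whose treewidth is $k$. Two applications of Fact 1 give incidence treewidth $\mathcal O(k)$, and Lemma 10 completes the reduction. □

## 6 The Dichotomy

**Theorem 3** *Let $\Gamma$ be an admissible language of non-negative integer-valued functions on a finite domain. If $\mathrm{rk}_\Gamma$ is subpolynomial, then #CSP($\Gamma$) is fixed-parameter tractable with respect to incidence treewidth. Otherwise it is not, assuming the Clique Hypothesis.*

*Proof.* If $\mathrm{rk}_\Gamma$ is subpolynomial, then for each $k$ there is a constant $c_k\ge2$ such that all effective ranks in an instance of length $n$ are at most $c_kn^{1/k}$. The algorithm of Theorem 1 runs in time $c_k^{\mathcal O(k)}n^{\mathcal O(1)}$.

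Otherwise there are an $\varepsilon>0$ and infinitely many $f\in\Gamma$ with $\mathrm{rk}_\Gamma(f)>\|f\|^\varepsilon$. Put $N=\lfloor\|f\|^{\varepsilon/q}\rfloor$. These numbers are unbounded, and $\|f\|\le(2N)^{q/\varepsilon}$. Suppose that #CSP($\Gamma$) is fixed-parameter tractable. By Theorem 2 there is a constant $c$ such that, for every $k$ and all sufficiently large such $N$, circuits of size $N^c$ count the $k$-cliques of $N$-vertex graphs. This contradicts the Clique Hypothesis. □

**Corollary 1** *Assume the Clique Hypothesis, and let $\Gamma$ be admissible.*
(a) *If $\Gamma$ consists of Boolean relations, then #CSP($\Gamma$) is fixed-parameter tractable if and only if all its relations are affine or $\mathrm{rk}$ is subpolynomial.*
(b) *If $\Gamma$ contains all binary relations on $D$, then #CSP($\Gamma$) is fixed-parameter tractable if and only if $\mathrm{rk}$ is subpolynomial.*

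*Proof.* (a) If all relations are affine, then every definable function is a multiple of an affine relation. So there is no switch, and Theorem 1 gives polynomial time. Conversely, if there is no switch, Lemma 4(b) and (c), applied to the non-constant coordinates, show that every definable relation is affine. A non-affine language therefore has a switch, which is a bijection. Thus $\mathrm{rk}_\Gamma=\mathrm{rk}$, and Theorem 3 applies.

(b) Take a two-element set $U$ and a relation $R\subseteq U^2$ with three tuples. Lemma 2, applied to $RR^{\mathsf T}$, gives a switch on $U$. Given a flattening of $f$, attach to each variable of a single constraint $f$ a set of $d$ terminals with list $U$ that encode its value, using binary relations. This is a 1-channel whose matrix is the flattening, padded with zero rows and columns. By Lemma 6,
$$\mathrm{rk}_\Gamma(f)\le\mathrm{rk}(f)\le\max\{d,\mathrm{rk}_\Gamma(f)\}^{q+1}.$$
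So $\mathrm{rk}$ is subpolynomial if and only if $\mathrm{rk}_\Gamma$ is. □

## References

1. H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inf. Comput.* 243, 2015.
2. A. A. Bulatov. The complexity of the counting constraint satisfaction problem. *J. ACM* 60(5), 2013.
3. A. A. Bulatov and V. Dalmau. Towards a dichotomy theorem for the counting constraint satisfaction problem. *Inf. Comput.* 205(5), 2007.
4. A. A. Bulatov and M. Grohe. The complexity of partition functions. *Theor. Comput. Sci.* 348, 2005.
5. A. A. Bulatov and A. Hedayaty. Galois correspondence for counting quantifiers. *J. Mult.-Valued Logic Soft Comput.* 24, 2015.
6. J.-Y. Cai and X. Chen. Complexity of counting CSP with complex weights. *J. ACM* 64(3), 2017.
7. J.-Y. Cai, X. Chen, and P. Lu. Nonnegative weighted #CSP: an effective complexity dichotomy. *SIAM J. Comput.* 45(6), 2016.
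8. N. Creignou and M. Hermann. Complexity of generalized satisfiability counting problems. *Inf. Comput.* 125(1), 1996.
9. R. Curticapean, N. Lindzey, and J. Nederlof. A tight lower bound for counting Hamiltonian cycles via matrix rank. In *Proc. SODA*, 2018.
10. A. de Colnet, S. Szeider, and T. Zhang. Compilation and fast model counting beyond CNF. arXiv:2502.00434.
11. M. Dyer and D. Richerby. An effective dichotomy for the counting constraint satisfaction problem. *SIAM J. Comput.* 42(3), 2013.
12. E. Fischer, J. A. Makowsky, and E. V. Ravve. Counting truth assignments of formulas of bounded tree-width or clique-width. *Discrete Appl. Math.* 156(4), 2008.
13. R. Ganian, E. J. Kim, F. Slivovsky, and S. Szeider. Sum-of-products with default values: algorithms and complexity results. *J. Artif. Intell. Res.* 73, 2022.
14. D. Hobby and R. McKenzie. *The Structure of Finite Algebras.* Contemporary Mathematics 76, AMS, 1988.
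15. T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In *Proc. FOCS*, 2021.
16. D. Marx, G. S. Sankar, and P. Schepper. Degrees and gaps: tight complexity results of general factor problems parameterized by treewidth and cutwidth. In *Proc. ICALP*, 2021.
17. P. P. Pálfy. Unary polynomials in algebras, I. *Algebra Universalis* 18, 1984.
18. M. Samer and S. Szeider. A fixed-parameter algorithm for #SAT with parameter incidence treewidth. arXiv:cs/0610174, 2006.
19. M. Samer and S. Szeider. Constraint satisfaction with bounded treewidth revisited. *J. Comput. Syst. Sci.* 76(2), 2010.
20. T. J. Schaefer. The complexity of satisfiability problems. In *Proc. STOC*, 1978.
21. F. Slivovsky and S. Szeider. A faster algorithm for propositional model counting parameterized by incidence treewidth. In *Proc. SAT*, 2020.
22. Y. Yin and C. Zhang. Approximate counting via correlation decay on planar graphs. In *Proc. SODA*, 2013.
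23. D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM* 67(5), 2020.
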